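\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsfonts}

\newcommand{\Na}{\mathbf{a}}
\newcommand{\Nb}{\mathbf{b}}
\newcommand{\Nc}{\mathbf{c}}
\newcommand{\Nr}{\mathbf{r}}
\newcommand{\Zn}{\mathbb{Z}_n}
\newcommand{\chin}{\chi_{modn}}
\newcommand{\set}[1]{\left\{ #1 \right\}}

\begin{document}
\title{A Short Counting Proof of Rajsbaum's Theorem on the Modular Protocol for Russian Cards Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Counting Proof for the Modular Protocol}
\institute{}
\maketitle

\begin{abstract}
A player $A$ wants to tell her hand to $B$ in one public announcement,
without letting an eavesdropper $C$ decide, for any card that $C$ does not hold,
whether $A$ has it. The deck has $n=\Na+\Nb+\Nc+\Nr$ cards. The three players
receive $\Na$, $\Nb$ and $\Nc$ of them, and $\Nr$ are left undealt.
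Rajsbaum proved that, when $\Nc+\Nr=1$ and $\Na,\Nb\geq 3$, it is enough for $A$ to
announce the sum of her cards modulo $n$.\\

A short, self-contained proof of this theorem is given, for the same range of
parameters. It consists of one pigeonhole count and a parity observation,
and it treats all deck sizes together.
\end{abstract}

\section{Introduction}

A deal of cards gives the players correlated private inputs, which they can use
to keep secrets from an adversary of unlimited computing power~\cite{FW96,Winkler83}.
In the \emph{Russian cards problem}~\cite{Ditmarsch03}, the secret is the deal itself.
Players $A$ and $B$ have three cards each from a deck of seven, and $C$ has the last one.
Speaking in public, $A$ and $B$ must learn each other's hands, while $C$ must remain
unable to place any of their six cards. One solution begins with $A$ announcing the sum of her cards
modulo~$7$~\cite{Makarychev01}.

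For a deck of $n$ cards, let $\chin$ be the protocol in which $A$ announces the sum of her
cards modulo $n$. Suppose that $A$ and $B$ have at least three cards each, and that $C$ has the only
remaining card. It is easy to see that $\chin$ is \emph{informative}, meaning that $B$ learns the hand of $A$.
The difficulty is to show that it is \emph{safe} from $C$.
Albert et al.~\cite{Albert11} treated hands of equal size.
Cord\'on-Franco et al.~\cite{Cordon12} proved safety for prime $n$, using the theorem of
Dias da Silva and Hamidoune~\cite{DH94}, and checked $n=8$ by computer.

Rajsbaum~\cite[Theorem 12]{Rajsbaum20} proved safety for every $n\geq 7$, also allowing the
remaining card to be undealt. His proof uses a duality theorem for protocols,
a construction of hands made of almost consecutive cards, and two lemmas on shifting cards
within a hand. Three further lemmas deal with the nearly balanced deals, to which the general
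shifting argument does not apply. Appendix~\ref{app:related} discusses related work on sumsets.

\paragraph{The new approach.}
We prove Rajsbaum's theorem, with its original hypotheses, as Theorem~\ref{th:main}.
As in~\cite{Cordon12}, the task is to find $k$ cards with a prescribed sum that avoid
two forbidden cards. By taking complements we may assume $2k+2\leq n$.
We fix $k-2$ of the cards arbitrarily and look only for the last two.
If no pair works, a count gives $n\leq 2k+2$.
So the count is tight for every choice of the fixed cards, and this forces
all the allowed cards to have the same parity, which is impossible.

This is the whole argument. It needs no specially constructed hands, no outside theorem,
and no separate treatment of small, prime or balanced decks.
Counting pairs, fixing some summands and taking complements are standard devices
in additive number theory, see e.g.~\cite{Bajnok15,BE17}.
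Our observation is that, with two forbidden cards, they and a parity check cover the entire
range of the theorem.

\subsubsection{Organization.}
Section~\ref{sec:model} gives the definitions, Section~\ref{sec:modular} the proof,
and Section~\ref{sec:concl} the conclusions. Earlier results are compared with ours in
Appendix~\ref{app:related}.

\section{Secure information transmission}
\label{sec:model}

We use the model of~\cite{Rajsbaum20}. The \emph{deck} $D=\set{0,\ldots,n-1}$ is identified with $\Zn$.
For $x\subseteq D$, write $\bar{x}=D\setminus x$, and let $\sigma(x)\in\Zn$ be the sum of the cards in $x$,
with $\sigma(\emptyset)=0$. A set of $k$ cards is called a \emph{$k$-set}.

A \emph{deal} of \emph{signature} $(\Na,\Nb,\Nc)$ is a triple $(a,b,c)$ of disjoint sets of cards,
of sizes $\Na,\Nb,\Nc$. These are the \emph{hands} of $A$, $B$ and $C$.
The other $\Nr=n-\Na-\Nb-\Nc\geq 0$ cards are not dealt.
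A \emph{protocol} is a function $P_A$ that assigns a message to each $\Na$-set.
The deck, the signature and the protocol are public. Each player sees only his or her own hand,
and everyone hears $P_A(a)$.

\begin{definition}[Informative]
A protocol $P_A$ is \emph{informative} if, in every deal $(a,b,c)$, the hand $a$ is
determined by $b$ and $P_A(a)$.
\end{definition}

A message $M$ is \emph{possible} for a $\Nc$-set $c$ if $P_A(a)=M$ for some $\Na$-set $a\subseteq\bar{c}$.

\begin{definition}[Safety]
A protocol $P_A$ is \emph{safe} if, for every $\Nc$-set $c$, every card $y\in\bar{c}$ and every
message $M$ possible for $c$, there are $\Na$-sets $a,a'\subseteq\bar{c}$ with
$P_A(a)=P_A(a')=M$, $y\in a$ and $y\notin a'$.
\end{definition}

\section{The modular protocol $\chin$ for $\Nc+\Nr=1$}
\label{sec:modular}

The protocol is $\chin(a)=\sigma(a)$. Sums of cards are always taken in $\Zn$.

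\subsection{Additive number theory for safety}

\begin{lemma}
\label{lem:sums}
Let $n\geq 7$, let $S\subseteq\Zn$ have $n-2$ elements, and let $2\leq k\leq n-4$.
Then every $M\in\Zn$ is the sum of a $k$-subset of $S$.
\end{lemma}

\begin{proof}
A subset of $S$ has sum $M$ exactly when its complement in $S$ has sum $\sigma(S)-M$.
Replacing $(k,M)$ by $(n-2-k,\ \sigma(S)-M)$ if necessary, we may assume that $2k+2\leq n$.

Suppose that no $k$-subset of $S$ has sum $M$. Take any $(k-2)$-set $T\subseteq S$, and put
$t=M-\sigma(T)$ and $F=T\cup\bar{S}$, so that $|F|=k$. Every $x\in\Zn$ satisfies
$$
x\in F,\qquad t-x\in F,\qquad\text{or}\qquad 2x=t,
$$
since otherwise $T\cup\set{x,t-x}$ would be a $k$-subset of $S$ with sum $M$.
The first two conditions have $k$ solutions each, and the third has at most two.
As $2k+2\leq n$, it follows that $n=2k+2$ and that $2x=t$ is solvable.
Thus $n$ is even, so parity is well defined in $\Zn$, and $t$ is even. Also $k\geq 3$, because $n\geq 7$.

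Since $T$ was arbitrary, the sum of every $(k-2)$-subset of $S$ has the parity of $M$.
But $|S|>n/2$, so $S$ contains an even card and an odd card.
Adding the same $k-3$ other cards of $S$ to each of them gives two $(k-2)$-subsets whose sums
have different parities, a contradiction. \qed
\end{proof}

\subsection{If $\Nc+\Nr=1$ and $\Na,\Nb\geq 3$ then $\chin$ is informative and safe}

\begin{theorem}[Rajsbaum~\cite{Rajsbaum20}]
\label{th:main}
Let $\Nc+\Nr=1$ and $\Na,\Nb\geq 3$, so that $n=\Na+\Nb+1\geq 7$.
Then $\chin$ is informative and safe.
\end{theorem}

\begin{proof}
Exactly one card lies outside $a\cup b$, namely $\sigma(D)-\sigma(b)-\sigma(a)$.
On hearing $\sigma(a)$, player $B$ computes this card, and hence $a$. So $\chin$ is informative.

For safety, fix a $\Nc$-set $c$, a card $y\in\bar{c}$ and any $M\in\Zn$.
Since $\Nc\leq 1$, there is an $(n-2)$-set $S$ disjoint from $c\cup\set{y}$.
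The hypothesis $\Na,\Nb\geq 3$ gives $2\leq\Na-1<\Na\leq n-4$.
By Lemma~\ref{lem:sums}, $S$ contains an $(\Na-1)$-set $u$ with sum $M-y$,
and an $\Na$-set $a'$ with sum $M$.
The hands $a=u\cup\set{y}$ and $a'$ both avoid $c$ and have sum $M$, and only $a$ contains $y$. \qed
\end{proof}

\begin{example}
The signature $(3,4,1)$, $n=8$, which was checked by computer in~\cite{Cordon12},
shows the role of parity. Let $C$ hold $7$ and hear $M=6$, and let $y=0$.
Then $S=\set{1,\ldots,6}$, and $\set{0,1,5}$ is a possible hand containing $y$.
To find a hand without $y$, try $T=\set{4}$. Then $t=2$, and the three pairs with this sum,
$\set{0,2}$, $\set{3,7}$ and $\set{4,6}$, all meet $F=\set{0,4,7}$.
With $T=\set{5}$ instead, $t=1$ is odd. Now there are four pairs with sum $t$,
and the three cards of $F=\set{0,5,7}$ cannot meet them all.
The free pair $\set{3,6}$ gives the hand $\set{3,5,6}$.
\end{example}

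\section{Conclusions}
\label{sec:concl}

For $\Nc+\Nr=1$ and $\Na,\Nb\geq 3$, the safety of $\chin$ comes down to counting pairs of cards
with a given sum. The proof also tells how to find the hands that $C$ cannot rule out.
In Lemma~\ref{lem:sums}, after the reduction to $2k+2\leq n$, either the first set $T$ we try
can be completed by a pair, or any $T$ whose sum has the other parity can.

The argument has no slack when $n=2k+2$, and with more than two forbidden cards the same count
no longer reaches all values of $k$. We have not considered the case $\Nc+\Nr>1$,
nor the results of~\cite{Rajsbaum20} on minimally informative protocols and six-message solutions.

\appendix
\section{Related work}
\label{app:related}

The results below are cited for credit and comparison. None is used in the proof.

\subsection{Russian cards}

The two steps in our proof of Theorem~\ref{th:main} from Lemma~\ref{lem:sums} are due to
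Cord\'on-Franco et al.~\cite{Cordon12}. Their Proposition~2 recovers the missing card from the total of the deck,
and their Proposition~6 expresses safety in terms of subset sums within sets of $\Na+\Nb-1$ cards.
They obtain these sums from~\cite{DH94}, which needs a prime modulus.
For composite $n\geq 9$ they therefore change the protocol to work modulo a larger prime,
and use Bertrand's postulate and a theorem of Nagura.

Rajsbaum~\cite[Section 7 and Appendix D]{Rajsbaum20} keeps the modulus $n$.
He starts from a hand with the right sum, and shifts two of its cards in opposite directions
to remove an unwanted card. After his duality reduction to $\Na\leq n/2$, this works when $\Na+1<n/2$,
and the remaining signatures need their own arguments.
The search for a free pair is common to his proof and ours.
The difference is that we do not fix a starting hand, and the freedom to choose $T$
takes the place of both the initial construction and the special cases.
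This line of research is continued in the theses~\cite{Leyva21,Pascual21};
our comparison is with~\cite{Rajsbaum20} and does not cover their full texts.

\subsection{Additive number theory}

The question of how large a subset of a finite abelian group must be for its $k$-subsets to attain every sum
goes back at least to Roth and Lempel~\cite{RL92}, and we claim no novelty for the statement of Lemma~\ref{lem:sums}.
For prime $n$ it follows from~\cite{DH94}.
For odd $n\geq 9$ it is contained in a covering result for sets of size at least $(n+5)/2$,
recorded in~\cite{Fan26}.
For even $n\geq 12$ it follows from Bajnok~\cite[Theorem 13]{Bajnok15}, which is proved by a
four-case analysis of the even and odd elements of the set, together with the theorem of Girard, Griffiths
and Hamidoune~\cite{GGH12}. These theorems handle much smaller sets than ours.
Combined with~\cite{Cordon12}, they give another route to Theorem~\ref{th:main}, apart from a small deck size,
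but the work is then done inside the theorems cited.

The count of pairs and the passage to complements in our proof appear
in~\cite[Propositions 10 and 12]{Bajnok15}. The device of fixing all but a few summands appears,
for instance, in the proof of~\cite[Theorem 14]{BE17}.

\end{document}
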